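# LMS Multiuser Detection Under Slow Access Control: High-SNR Efficiency and the Cost of Inactive Users

Claude

*Autonomous unpublished manuscript*

**Abstract—** A least mean squares (LMS) receiver that adapts much faster than the set of active users changes is expected to perform like the linear minimum mean-square error (LMMSE) receiver for that set. This paper asks whether that remains true at high signal-to-noise ratio (SNR). The receiver is trained, the system is synchronous, and the access policy is finite-state Markov or periodic. In a regime where gradient noise and switching transients are negligible at a typical bit, the steady-state efficiency has a limit law governed by $\rho=\lim\mu\sigma^2/\varepsilon$. Here $\mu$ is the step size, $\sigma^2$ the noise variance, and $\varepsilon$ the switching rate. For Gaussian signatures independent of the policy, the subsequent large-system limit is expressed, outside one critical case, through a last-in-first-out queue. Let $\alpha<1$ be the load of the active users and $\beta$ that of the whole population. When $\rho=0$, the efficiency is $1-\beta$ if $\beta\le1$. If $\beta>1$, it is at most
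$$\min\Big\{1-\frac1\beta,\ \frac{1-\alpha}{1+(1-\alpha)^2}\Big\}\le\frac12$$
for every such policy, whereas the LMMSE efficiency is $1-\alpha$. The second bound is the best possible in terms of $\alpha$. Explicit formulas are given for periodic access and for uniform Markov access with many groups.

**Index Terms—** Access control, adaptive multiuser detection, direct-sequence code-division multiple access (DS/CDMA), free probability, LMS algorithm, random spreading, slow Markov chain.

## I. INTRODUCTION

This paper concerns an LMS multiuser detector whose interferers are switched on and off by a controller at the base station. Yin and Krishnamurthy [1] modeled the active set as a Markov chain with transition matrix $I+\varepsilon Q$. They concluded that, at a fixed noise level and for a chain that is slow relative to the step size, the receiver stays near the LMMSE weight vector of the current active set.

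The main attraction of the LMMSE receiver is its behavior at high SNR. With random signatures and $\alpha<1$ active users per chip, it retains a fraction $1-\alpha$ of the single-user SNR, whatever the interferers' powers [2], [3]. We ask whether the LMS receiver inherits this efficiency and, if it does not, how much a good access policy can recover.

The difficulty is that LMS has two speeds. It nulls an arriving user in about $1/\mu$ bits. Only the background noise removes the null of a departed user, and this takes about $1/(\mu\sigma^2)$ bits. At high SNR the controller can be slow relative to the first time scale and fast relative to the second. Old nulls then accumulate and amplify the noise. Two settings from [1, Sec. V-C] are affected.

*Example 1 (Markov Access Control):* A network admits more users than it can serve at once, and a Markov chain chooses the subset that transmits. Different subsets may overlap. One would like to know whether keeping each subset small protects the receiver.

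*Example 2 (Periodic Access Control):* The admitted users form groups that transmit in turn. The question is how much each silent group costs.

Analyses of adaptive receivers such as [5], [6] keep the set of users fixed. It is known that a filter too slow for its environment must suppress additional interference components [7], and that weakly excited taps of an equalizer can drift [8]. Our receiver, by contrast, has time to null each new active set.

Its limiting dynamics turn out to be block Kaczmarz projections [9], which also describe continual linear regression. Evron *et al.* [10] treat recurring tasks that have a common solution. Lin *et al.* [11] find the exact risk when every task brings fresh Gaussian data. Lok *et al.* [12] express gradient descent on reused batches through noncommutative polynomials, whose limiting spectrum they compute numerically. In an overbooked network the constraints are inconsistent, they overlap, and they recur in an arbitrary order. To our knowledge, neither an exact large-system limit nor a sharp bound over all orders was known in that case.

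*Main Results:* The high-SNR limit is taken first, under (A1)–(A3) of Section II. Results ii)–iv) also use the random spreading model (A4)–(A5) of Section IV.

i) Theorem 6 identifies the limit law of the stationary receiver as a discounted series of projections.

ii) Theorem 9 gives the large-system efficiency along almost every path of the policy, in terms of the emptying time of a queue.

iii) For $\rho=0$, Theorems 8 and 11 give the threshold at $\beta=1$ and the bounds in the abstract. Once the population load exceeds one, every policy loses at least 3 dB against a single user, however few users transmit at a time.

iv) Section V evaluates periodic access and uniform Markov access with many groups. It shows that Theorem 11 is sharp. For $\rho=0$ and $\beta>1$, periodic access with small groups is within 1 dB of the best possible efficiency.

Section II describes the model, Section III takes the high-SNR limit, and Section IV treats random signatures. Section V contains the examples and Section VI some remarks. A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the operator norm. The letter $K$ stands for constants whose values may change.

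## II. FORMULATION

The user of interest has a unit signature $s\in\mathbb R^N$. There are $M$ potential interferers, with signatures $s_j$ and amplitudes $A_j>0$. If $X_n$ is the active set at bit $n$, the received vector is
$$r_n=b_ns+\sum_{j\in X_n}A_jb_{j,n}s_j+\sigma e_n .$$

*Assumptions on the Controller:*

**(A1)** The process $\{X_n\}$ is stationary. It takes values in a family $\mathcal M$ of at least two subsets of $\{1,\dots,M\}$, whose union is the whole population. One of the following holds.

- It is a Markov chain with transition matrix $I+\varepsilon Q$, where $Q$ is an irreducible generator.
- It visits the states in a fixed cyclic order, for $\lceil1/\varepsilon\rceil$ bits each, with uniformly distributed phase.

*Assumptions on the Signals:*

**(A2)** The bits are equiprobable signs and the $e_n$ are standard Gaussian vectors. They are independent of one another and of $\{X_n\}$. For each $B\in\mathcal M$, the vectors $s$ and $s_j$, $j\in B$, are linearly independent.

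*Adaptive Algorithm:* The receiver uses the training bits $b_n$:
$$c_n=c_{n-1}+\mu r_n(b_n-r_n'c_{n-1}).\tag{1}$$
In state $B$, the input covariance and the mean-square error are
$$R_B=ss'+\sum_{j\in B}A_j^2s_js_j'+\sigma^2I,\qquad J_B(c)=1-2s'c+c'R_Bc .$$
The LMMSE receiver is $c_B^*=R_B^{-1}s$. The *efficiency* of $c$ is its output signal-to-interference-plus-noise ratio divided by the single-user SNR:
$$\operatorname{eff}(c,B)=\frac{\sigma^2(c's)^2}{\sum_{j\in B}A_j^2(c's_j)^2+\sigma^2|c|^2}.$$

**(A3)** The parameters $\mu,\sigma,\varepsilon$ tend to zero, with
$$\varepsilon=o(\sigma^2),\qquad \varepsilon\log(1/\sigma)=o(\mu),\qquad \mu\sigma^2/\varepsilon\to\rho\in[0,\infty].$$

*Remark 3:* If $\rho>0$, the first two conditions follow from the third. In all cases $\varepsilon=o(\mu)$, so the chain is slower than the algorithm. For example, $\varepsilon=\mu^2$ and $\sigma^2=\mu^{3/2}$ give $\rho=0$.

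*Remark 4:* We evaluate the efficiency at a typical bit in steady state, as is appropriate for outage constraints. The short transients after switches are not seen by this criterion, although they may matter for time-averaged error rates.

## III. HIGH-SNR LIMIT OF THE RECEIVER

Let $V_B$ be the span of $s$ and the $s_j$, $j\in B$, and let $V$ be the span of all the signatures. Write $P_B$ for the orthogonal projection onto $V_B^\perp$. The decorrelator $d_B$ is the vector in $V_B$ with $d_B's=1$ and $d_B's_j=0$ for $j\in B$.

A *slot* is a maximal interval on which $X_n$ is constant. Number the slots backward from time $0$. Slot $k$ has state $B_k$ and length $n_k$, where $n_0$ counts only the bits up to and including time $0$. The law of $(B_k)$ does not depend on $\varepsilon$, and the lengths can be coupled as follows.

- In the Markov case, let $q_k$ be the exit rate of $B_k$. Given the states, take independent exponential variables $t_k$ with rates $q_k$, and put $n_k=\lceil q_kt_k/|\log(1-\varepsilon q_k)|\rceil$.
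- In the periodic case, take $t_0$ uniform on $(0,1)$ and $t_k=1$ for $k\ge1$, and put $n_k=\lceil t_k\lceil1/\varepsilon\rceil\rceil$.

Then $\varepsilon n_k\to t_k$, and $n_k\ge t_k/(2\varepsilon)$ for all $k$ when $\varepsilon$ is small. We call $(B_k,t_k)_{k\ge0}$ the *schedule*. Set $\Pi_0=I$, $\gamma_0=1$, and
$$\Pi_k=P_{B_0}\cdots P_{B_{k-1}},\qquad \gamma_k=e^{-\rho(t_0+\dots+t_{k-1})}\quad(k\ge1).$$

We need a version of a standard estimate for products of projections.

**Lemma 5:** Let $D_1,\dots,D_L$ be orthogonal projections with $\sum_jD_j\succeq\lambda I$, where $0<\lambda\le1$. If the $\Phi_j$ are symmetric and $0\preceq\Phi_j\preceq I-D_j/2$, then
$$\|\Phi_L\cdots\Phi_1\|\le\theta:=\big(1-\lambda/(2L^2)\big)^{1/2}.$$

*Proof:* Take $|x_0|=1$, and put $x_j=\Phi_jx_{j-1}$ and $\delta_j=|x_{j-1}|^2-|x_j|^2$. Since $I-\Phi_j^2\succeq I-\Phi_j\succeq(I-\Phi_j)^2$, we have $|x_j-x_{j-1}|^2\le\delta_j$ and $|D_jx_{j-1}|^2\le2\delta_j$. Hence
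$$|D_jx_0|^2\le2\Big(\sum_i\sqrt{\delta_i}\Big)^2\le2L(1-|x_L|^2).$$
Sum over $j$. ∎

Divide slots $1,2,\dots$ into consecutive blocks of $L$ slots. Call a block *good* if it contains every state and all its $t_k$ are at least $1$. By (A1), we can fix $L$ and $p>0$ so that each block is good with conditional probability at least $p$, given the lower-numbered slots. In the periodic case $p=1$.

Let $\nu_k$ count the good blocks contained in slots $1,\dots,k-1$. For $0<\theta<1$ and $k\ge1$, we have $E\theta^{2\nu_k}\le(1-p+p\theta^2)^{\lfloor(k-1)/L\rfloor}$. By Minkowski's inequality,
$$\Theta:=\sum_{k\ge0}\theta^{\nu_k}\quad\text{satisfies}\quad E\Theta^2<\infty .\tag{2}$$

**Theorem 6:** Assume (A1)–(A3). For small $\mu$, recursion (1) has a stationary solution that attracts, in mean square, every solution with a deterministic initial value. For this solution,
$$\big(X_1,\ c_0,\ \operatorname{eff}(c_0,X_1)\big)\Rightarrow\big(B_0,\ c^\infty,\ |c^\infty|^{-2}\big),$$
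where
$$c^\infty=\sum_{k\ge0}\gamma_k\Pi_kd_{B_k}.\tag{3}$$

*Proof:* A linear form in independent signs and centered Gaussian variables has fourth moment at most three times its squared variance. By the Cauchy–Schwarz inequality, in state $B$,
$$E|r_n|^2(b_n-r_n'c)^2\le KJ_B(c),\qquad E|r_n|^2(r_n'c)^2\le Kc'R_Bc .\tag{4}$$
Thus $E|(I-\mu r_nr_n')c|^2\le(1-\mu\sigma^2)|c|^2$ for small $\mu$. Starting (1) in the remote past gives the square-integrable stationary solution, and the same contraction gives the attraction. The limit is obtained in three steps.

*Step 1: The conditional mean.* Let $\bar c_n$ be the stationary solution of
$$\bar c_n=\bar c_{n-1}+\mu(s-R_{X_n}\bar c_{n-1}).$$
With $\Phi_k=(I-\mu R_{B_k})^{n_k}$,
$$\bar c_0=\sum_{k\ge0}\Phi_0\cdots\Phi_{k-1}(I-\Phi_k)c^*_{B_k}.\tag{5}$$

The matrix $R_B$ equals $\sigma^2I$ on $V_B^\perp$. On $V_B$ it is at least $\lambda_0I$, for a constant $\lambda_0>0$. Since $R_Bd_B=s+\sigma^2d_B$, we have $c_B^*\in V_B$ and $c_B^*=d_B+O(\sigma^2)$.

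On $V_{B_k}$, the norm of $\Phi_k$ is at most $\exp(-\lambda_0\mu t_k/(2\varepsilon))$, which is $o(\sigma)$ by (A3). Consequently $\Phi_k\to e^{-\rho t_k}P_{B_k}$.

All these matrices preserve $V$, and $\sum_B(I-P_B)$ is positive definite on $V$. Once $\varepsilon/\mu$ is small, Lemma 5 applies on $V$ to every good block. The $k$th term of (5) is therefore bounded by $K\theta^{\nu_k}$, uniformly in the small parameters. By (2) and dominated convergence,
$$\bar c_0\to c^\infty\ \text{ a.s.},\qquad |\bar c_0|\le K\Theta .$$
Also $\bar c_0-c^*_{B_0}=\Phi_0(\bar c_{-n_0}-c^*_{B_0})$, and $|\bar c_{-n_0}|\le K\Theta$ by the same argument. Hence
$$(I-P_{B_0})\bar c_0=d_{B_0}+o(\sigma)\quad\text{a.s.}\tag{6}$$

*Step 2: Its mean-square error.* We use a moving comparator, as in online gradient descent [18]. The function $J_B$ is convex, $J_B(d_B)=\sigma^2|d_B|^2$, and $|s-R_Bc|^2\le KJ_B(c)$ by (4). For small $\mu$ it follows that
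$$|\bar c_1-d_{X_1}|^2\le|\bar c_0-d_{X_1}|^2-\frac\mu2J_{X_1}(\bar c_0)+K\mu\sigma^2 .$$
Replacing $d_{X_1}$ by $d_{X_0}$ on the right costs at most $K(1+|\bar c_0|)1_{\{X_1\ne X_0\}}$. This has mean $O(\varepsilon)$. In the Markov case, use the Markov property and $E|\bar c_0|\le K$. In the periodic case, $\Theta$ is constant. Stationarity now gives
$$EJ_{X_1}(\bar c_0)\le K(\sigma^2+\varepsilon/\mu).\tag{7}$$

*Step 3: Gradient noise.* Put $\tilde c_n=c_n-\bar c_n$. Then
$$\tilde c_1=(I-\mu R_{X_1})\tilde c_0+\mu w_1,$$
where $w_1$ is centered given $\{X_n\}$ and the earlier signals. By (4), its conditional second moment is at most
$$KJ_{X_1}(c_0)\le2K\big(J_{X_1}(\bar c_0)+\tilde c_0'R_{X_1}\tilde c_0\big).$$
Therefore
$$E|\tilde c_1|^2\le E|\tilde c_0|^2-(\mu-K\mu^2)E\tilde c_0'R_{X_1}\tilde c_0+K\mu^2EJ_{X_1}(\bar c_0).$$
By stationarity and (7),
$$E\tilde c_0'R_{X_1}\tilde c_0\le K(\mu\sigma^2+\varepsilon)=o(\sigma^2).$$
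Thus $\tilde c_0\to0$ and $(I-P_{X_1})\tilde c_0=o(\sigma)$ in probability. Since $P(X_1\neq X_0)\to0$, (6) shows that $c_0's\to1$ and that the residual interference power is $o(\sigma^2)$ in probability. The assertion follows. ∎

**Corollary 7:** If $\rho=\infty$, then $c^\infty=d_{B_0}$, the limit of the LMMSE receiver. If $\rho=0$ and all $M+1$ signatures are linearly independent, then $c^\infty$ is the decorrelator $d$ against the whole population.

*Proof:* The first claim is immediate from (3). For the second, $d=d_B+P_Bd$ for every $B$, so $d=\sum_{k<n}\Pi_kd_{B_k}+\Pi_nd$. Since $d\in V$, Lemma 5 gives $\Pi_nd\to0$. ∎

## IV. EFFICIENCY UNDER RANDOM SPREADING

We now study $\eta_N=|c^\infty|^{-2}$ under the following condition.

**(A4)** The $s_j$ are independent $\mathcal N(0,I/N)$ vectors, drawn once and independently of everything else. Every $B\in\mathcal M$ has at most $N-1$ members.

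Normalizing the $s_j$ would not change (3). Write $s_j=z_j+\zeta_js$ with $z_j\perp s$. Let $Z$ have columns $z_j$, let $\zeta=(\zeta_j)$, and let the subscript $B$ select the users in $B$. The vector $\zeta$ is $\mathcal N(0,I/N)$ and is independent of $Z$. If $D_B$ is the projection onto the range of $Z_B$, then
$$P_B=I-ss'-D_B,\qquad d_B=s-Z_B(Z_B'Z_B)^{-1}\zeta_B .\tag{8}$$
In particular, the $\Pi_k$ do not depend on $\zeta$.

### A. The Population Threshold

**Theorem 8:** Assume (A1)–(A4) and $\rho=0$, and condition on the schedule.

a) If $M\le N-1$, then $\eta_N$ has the $\mathrm{Beta}\big(\frac{N-M}2,\frac M2\big)$ distribution.

b) If $M\ge N-1$, then $\eta_N$ is stochastically dominated by the $\mathrm{Beta}\big(\frac{M-N+2}2,\frac{N-1}2\big)$ distribution.

Consequently, if $N\to\infty$ and $M/N\to\beta$, then in probability $\eta_N\to1-\beta$ for $\beta\le1$, and $\eta_N\le1-1/\beta+o(1)$ for $\beta>1$.

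*Proof:* In case a), Corollary 7 shows that $\eta_N$ is the squared distance from $s$ to a uniformly random $M$-dimensional subspace. This has the stated law, the familiar one for the decorrelator [4].

In case b), $V=\mathbb R^N$, so $\sum_k\|\Pi_k\|<\infty$. By (3) and (8), $c^\infty=s-W\zeta$, where $W$ takes values in $s^\perp$ and depends only on $Z$ and the schedule. For $x\perp s$,
$$WZ'x=\sum_k\Pi_kD_{B_k}x=\sum_k(\Pi_k-\Pi_{k+1})x=x .$$
Hence, on $s^\perp$,
$$WW'\succeq WZ'(ZZ')^{-1}ZW'=(ZZ')^{-1}.$$
The squared norm of a centered Gaussian vector increases stochastically with the eigenvalues of its covariance. So $|W\zeta|^2$ dominates $|(ZZ')^{-1}Z\zeta|^2$. By Hotelling's theorem, the latter is distributed as a ratio $\chi^2_{N-1}/\chi^2_{M-N+2}$ of independent variables. Finally, $\eta_N=1/(1+|W\zeta|^2)$. ∎

The collapse at $\beta=1$ is the interpolation peak of least squares [13]. Here it occurs even if only a small part of the population is ever active at once. Part b) still allows the efficiency to recover fully as $\beta$ grows. The next two subsections rule this out.

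### B. A Queueing Representation

**(A5)** As $N\to\infty$, the population consists of a fixed number $G$ of groups. Group $g$ has $(\alpha_g+o(1))N$ users, with $\alpha_g>0$. Each state $B$ is a fixed union of groups, with load $\alpha_B=\sum_{g\in B}\alpha_g<1$. The law of the schedule does not depend on $N$.

The states may overlap. Put $\beta=\sum_g\alpha_g$.

A *word* $w=g_1\cdots g_n$ is a finite sequence of group labels. Its weight is $m(w)=\alpha_{g_1}\cdots\alpha_{g_n}$, and the empty word has weight $1$. Let $B^*$ be the set of words, including the empty one, whose letters all belong to $B$. Its total weight is $1/(1-\alpha_B)$.

Regard a word as a last-in-first-out queue. Given the schedule, perform the following at steps $k=0,1,\dots$.

1. Delete letters from the end of the word as long as they belong to $B_k$.
2. If the word is now empty, stop and put $\tau=k$.
3. Otherwise append an independent random word $w'\in B_k^*$, chosen with probability $(1-\alpha_{B_k})m(w')$.

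For the queue started at $w$, define
$$\psi(w)=E_w[\gamma_\tau;\ \tau<\infty].$$
When $\rho=0$, this is the probability that the queue ever empties.

**Theorem 9:** Assume (A1)–(A5), with $\rho>0$ or $\beta\ne1$. For almost every schedule, $\eta_N\to\eta$ in probability, where
$$\frac1\eta=\sum_wm(w)\psi(w)^2<\infty .\tag{9}$$

The excluded case has limit $0$ by Theorem 8. The proof uses two published facts.

**(F1)** [17] Suppose a matrix has independent $\mathcal N(0,1/N)$ entries and dimensions asymptotic to $a_1N$ and $a_2N$. With probability tending to one, its singular values lie in any given neighborhood of $[\,|\sqrt{a_1}-\sqrt{a_2}|,\ \sqrt{a_1}+\sqrt{a_2}\,]$.

**(F2)** [14]–[16] Let $H_g=\sum_{j\in g}s_js_j'$. In $L^2(m)$, let $\hat s$ be the indicator of the empty word. Let $\ell_g$ be the isometry taking $1_w/\sqrt{m(w)}$ to $1_{wg}/\sqrt{m(wg)}$, and put
$$\hat H_g=(\ell_g-\sqrt{\alpha_g})(\ell_g-\sqrt{\alpha_g})^*.$$
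For every noncommutative polynomial $f$,
$$N^{-1}\operatorname{tr}f(H_1,\dots,H_G)\to\langle\hat s,f(\hat H_1,\dots,\hat H_G)\hat s\rangle\quad\text{in probability}.$$
This combines the asymptotic freeness of independent Wishart matrices with the Fock space model of free Poisson variables.

*Proof of Theorem 9:*

*Step 1: Passage to $L^2(m)$.* By rotational invariance, we may take $s$ uniform on the sphere and independent of the $H_g$. Given the $H_g$, the form $s'f(H)s$ has mean $N^{-1}\operatorname{tr}f(H)$ and variance $O(\|f(H)\|^2/N)$. By (F1) and (F2),
$$s'f(H)s\to\langle\hat s,f(\hat H)\hat s\rangle\quad\text{in probability}.\tag{10}$$
This remains true if $f$ also involves $ss'$, with counterpart the projection onto $\hat s$, because both sides factor at each occurrence.

Let $\Gamma_B$ and $\hat\Gamma_B$ be the projections onto the kernels of $H_B=\sum_{g\in B}H_g$ and $\hat H_B=\sum_{g\in B}\hat H_g$. The row operator $(\ell_g)_{g\in B}$ is an isometry, and the row $(\sqrt{\alpha_g})_{g\in B}$ has norm $\sqrt{\alpha_B}<1$. So the nonzero spectrum of $\hat H_B$ lies in $[(1-\sqrt{\alpha_B})^2,4]$. By (F1), the nonzero spectrum of $H_B$ lies in a slightly larger interval with probability tending to one.

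The same polynomials in $H_B$ and $\hat H_B$ therefore approximate $\Gamma_B$ and $\hat\Gamma_B$ in norm. Thus (10) extends to polynomials that also involve the $\Gamma_B$.

*Step 2: Identification of the operators.* For $f\in L^2(m)$,
$$\langle f,\hat H_Bf\rangle=\sum_{g\in B}\sum_wm(wg)\big(f(wg)-f(w)\big)^2 .$$
The kernel consists of the functions that are constant on each set $wB^*$, where $w$ is empty or ends outside $B$. Hence $\hat\Gamma_B$ averages over each such set with weights $m$. It is the transition operator of one deletion followed by one appending. In particular, $\hat\Gamma_B\hat s=(1-\alpha_B)1_{B^*}$.

We have
$$d_B=\frac{\Gamma_Bs}{s'\Gamma_Bs},\qquad P_B=\Gamma_B-\frac{\Gamma_Bss'\Gamma_B}{s'\Gamma_Bs},\qquad s'\Gamma_Bs\to1-\alpha_B .$$
The counterparts of $d_B$ and $P_B$ are therefore
$$\hat d_B=1_{B^*},\qquad \hat P_Bf=(1-1_{B^*})\hat\Gamma_Bf .$$
The operator $\hat P_B$ is one step of the queue, killed when it empties. Thus the counterpart of $\Pi_kd_{B_k}$ is
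$$f_k:=\hat P_{B_0}\cdots\hat P_{B_{k-1}}1_{B_k^*},\qquad f_k(w)=\Pr\nolimits_w(\tau=k).\tag{11}$$
By Step 1, for every fixed $n$,
$$\Big|\sum_{k\le n}\gamma_k\Pi_kd_{B_k}\Big|^2\to\sum_wm(w)\big(E_w[\gamma_\tau;\tau\le n]\big)^2\quad\text{in probability}.\tag{12}$$

*Step 3: The tail.* With probability tending to one, all $|d_B|\le K$. If $\rho>0$, then $\gamma_k\le\theta^{\nu_k}$ for some $\theta<1$.

If $\beta\neq1$, use $D_B\succeq Z_BZ_B'/\|Z\|^2$ to obtain
$$\sum_{B\in\mathcal M}(I-P_B)\succeq ss'+ZZ'/\|Z\|^2 .$$
By (F1), with probability tending to one the right side is at least $\lambda I$ on $V$, where $\lambda>0$ does not depend on $N$. Lemma 5 then gives
$$\big\|\Pi_k|_V\big\|\le\theta^{\nu_k}\quad\text{for all }k .\tag{13}$$

In either case, the $k$th term of (3) is at most $K\theta^{\nu_k}$, with $K$ and $\theta$ independent of $N$. Let $n\to\infty$ in (12), using (2) on the left and monotone convergence on the right. ∎

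**Corollary 10:** Under the conditions of Theorem 9, $\eta$ is nondecreasing in $\rho$, and
$$1-\beta\le\eta\le1-\alpha_{B_0}.$$
If $B_0$ is not the whole population, the LMMSE value $1-\alpha_{B_0}$ is attained if and only if $\rho=\infty$.

*Proof:* The function $\psi$ is nonincreasing in $\rho$ and satisfies $1_{B_0^*}\le\psi\le1$, with equality on the left when $\rho=\infty$. If $\rho<\infty$ and $g\notin B_0$, then $\psi(g)>0$. Indeed, with positive probability nothing is appended before the first step whose state contains $g$. ∎

### C. A Bound for All Policies

The terms in (11) are nonnegative functions, so the contributions of different slots cannot cancel. A trace identity bounds their total size from below.

**Theorem 11:** Assume (A1)–(A5), $\rho=0$, and $\beta>1$. For almost every schedule, with $\alpha=\alpha_{B_0}$,
$$\frac1\eta\ge\frac1{1-\alpha}+(1-\alpha)\ge2 .\tag{14}$$

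*Proof:* Introduce the test vector
$$y_B=-(I-ss')H_Bs=-Z_B\zeta_B .$$
Since $\hat H_g\hat s=\alpha_g\hat s-1_g$, its counterpart $\hat y_B$ is the indicator of the one-letter words in $B^*$. Thus $0\le\hat y_B\le1_{B^*}$. The operators $\hat P_B$ preserve positivity, so
$$h_k:=\hat P_{B_0}\cdots\hat P_{B_{k-1}}\hat y_{B_k}\quad\text{satisfies}\quad0\le h_k\le f_k .$$
As $\psi=\sum_kf_k$ and $f_0=1_{B_0^*}$, for every $n$ we have
$$\frac1\eta\ge\sum_{k=0}^n\langle f_k,f_k\rangle\ge\frac1{1-\alpha}+\sum_{k=1}^n\langle f_k,h_k\rangle .\tag{15}$$

Fix $k\ge1$ and write $B=B_k$. Since $\Pi_ks=0$, (8) and the proof of Theorem 9 show that $\langle f_k,h_k\rangle$ is the limit in probability of
$$(\Pi_kd_B)'\Pi_ky_B=\zeta_B'(Z_B'Z_B)^{-1}Z_B'\Pi_k'\Pi_kZ_B\zeta_B .$$
The matrix of this quadratic form is independent of $\zeta$. By (F1), its norm is bounded with probability tending to one, and then the conditional variance given $Z$ is $O(1/N)$. The conditional mean is
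$$\frac1N\operatorname{tr}(\Pi_kD_B\Pi_k')=\frac1N\operatorname{tr}\big(\Pi_k\Pi_k'-\Pi_{k+1}\Pi_{k+1}'\big).$$

These means telescope. The first trace satisfies $N^{-1}\operatorname{tr}\Pi_1\Pi_1'=N^{-1}\operatorname{tr}P_{B_0}\to1-\alpha$. Because $\beta>1$, we have $V=\mathbb R^N$ for large $N$, so (13) bounds the last normalized trace by $\theta^{2\nu_{n+1}}$. Hence
$$\sum_{k=1}^n\langle f_k,h_k\rangle\ge1-\alpha-\theta^{2\nu_{n+1}} .$$
Insert this in (15) and let $n\to\infty$. ∎

## V. EXAMPLES: PERIODIC AND MARKOV ACCESS CONTROL

In this section (A1)–(A5) hold, and exactly one of $G\ge2$ groups is active at a time.

### A. Periodic Access Control

**Theorem 12:** Suppose that groups of equal load $\alpha=\beta/G$ transmit in turn. Let $\rho<\infty$, with $\rho>0$ or $\beta\ne1$. Let $\xi$ be the smallest root in $[0,1]$ of
$$\xi=e^{-\rho}(1-\alpha+\alpha\xi^G),$$
and put $\alpha_{\rm eff}=\alpha\sum_{i=0}^{G-1}\xi^{2i}$. Then
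$$\frac1\eta=\frac1{1-\alpha}+e^{2\rho(1-t_0)}\Big(\frac1{1-\alpha_{\rm eff}}-\frac1{1-\alpha}\Big).\tag{16}$$
In particular, if $\rho=0$ and $\beta>1$, then
$$\eta=\frac{u(1-\alpha)}{2-\alpha u},\qquad\text{where }u\in(0,1)\text{ solves }1-u=(1-\alpha u)^G .\tag{17}$$

*Remark 13:* At the end of a slot, $\eta=1-\alpha_{\rm eff}$. It is as if the group that transmitted $i$ slots ago still counted with weight $\xi^{2i}$. The number $u$ is the survival probability of a branching process with $\mathrm{Binomial}(G,\alpha)$ offspring. As $G\to\infty$ with $\alpha$ fixed, (17) tends to $(1-\alpha)/(2-\alpha)$, which agrees with the fresh-data formula of [11].

*Proof of Theorem 12:* For later use, we allow unequal loads. Label the groups modulo $G$ so that the label increases by one at each step of the queue. Put $a=e^{-\rho}$. Let $\psi_j$ denote $\psi$ for $B_0=\{j\}$ and $t_0=1$, so that $\gamma_k=a^k$.

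Suppose that the deletion in a step of group $j$ leaves a nonempty word $w$. Define a *passage of $j$* to last from this step until a step is first completed with the word equal to $w$. Let $\omega_j$ be its number of steps, and put $\xi_j=E[a^{\omega_j};\omega_j<\infty]$.

Anything appended to $w$ during the passage begins with the letter $j$. That letter can be deleted only in a step of group $j$, and such a step cannot delete the last letter of $w$. Thus the law of $\omega_j$ does not depend on $w$, the queue cannot empty during the passage, and the step after it belongs to group $j+1$.

With probability $1-\alpha_j$, nothing is appended and $\omega_j=1$. Otherwise a run of letters $j$ is appended. Independent passages of $j+1,\dots,j+G-1$ follow, the run is deleted, and the passage of $j$ starts afresh. Therefore
$$\xi_j=a(1-\alpha_j+\alpha_jv),\qquad v=\prod_i\xi_i .\tag{18}$$
By induction on $n$, the same decomposition bounds $E[a^{\omega_j};\omega_j\le n]$ by any nonnegative solution of (18). So $(\xi_j)$ is the smallest nonnegative solution.

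A last letter $g=j+i$, $0\le i<G$, is deleted after passages of $j,\dots,j+i-1$. Hence
$$\psi_j(wg)=\xi_j\cdots\xi_{j+i-1}\,\psi_g(w).$$
If $B_0=\{j\}$, the actual function $\psi$ equals $1$ on $\{j\}^*$ and $e^{\rho(1-t_0)}\psi_j$ elsewhere. The sums $C_j=\sum_wm(w)\psi_j(w)^2$ are therefore finite by Theorem 9. Splitting off the last letter gives
$$C_j=1+\sum_{i=0}^{G-1}\alpha_{j+i}(\xi_j\cdots\xi_{j+i-1})^2C_{j+i}.\tag{19}$$

For equal loads, symmetry gives $\xi_j=\xi$ and $C_j=1/(1-\alpha_{\rm eff})$, which proves (16). If $\rho=0$ and $\beta>1$, then $u=1-\xi^G$ is positive and $\xi=1-\alpha u$. Summing the geometric series yields $\alpha_{\rm eff}=(2-u)/(2-\alpha u)$, which is (17). ∎

**Corollary 14:** Let $\rho=0$.

a) For every $\alpha\in(0,1)$, there are periodic policies with $\beta>1$ for which, in a state of load $\alpha$, the first inequality in (14) is arbitrarily close to equality.

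b) Fix $\beta>1$. As $G\to\infty$, the efficiency (17) tends to $u_\beta/2$, where $u_\beta>0$ solves $1-u=e^{-\beta u}$. Moreover,
$$\frac{u_\beta}2\ge u_2\min\Big\{1-\frac1\beta,\ \frac12\Big\},\qquad u_2=0.7968\ldots$$
By Theorems 8 and 11, this limit is within 1 dB of the best efficiency of any policy.

*Proof:* a) Take $\alpha_0=\alpha$ and $\alpha_j=\delta=G^{-1/2}$ for $1\le j<G$, and let $G\to\infty$. By (18), $v$ is the smallest nonnegative fixed point of a function bounded by $e^{-\beta(1-v)}$ on $[0,1]$. Since $\beta\to\infty$, we have $u:=1-v\to1$.

Comparing (19) for $j$ and $j+1$ gives
$$\big(1-\alpha_j(1-v^2)\big)C_j=1+(1-\alpha_ju)^2(C_{j+1}-1).\tag{20}$$
For $1\le j<G$, this expresses $C_j$ as one and the same affine function of $C_{j+1}$. Its slope lies in $[0,1-\delta u^2(1-\delta)]$, and its fixed point is $(2-\delta u)/(u(1-\delta))$, which tends to $2$. Since $G\delta\to\infty$,
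$$C_1=2+o(1)+o(1)C_0 .$$
Now (20) with $j=0$ gives $C_0\to\big(1+(1-\alpha)^2\big)/(1-\alpha)$.

b) The limit follows from (17) with $\alpha=\beta/G$. For $\beta\ge2$, the inequality holds because $u_\beta$ increases with $\beta$. For $\beta\le2$, use $1/\beta=\int_0^1(1-u_\beta)^t\,dt$ to write
$$\frac{1-1/\beta}{u_\beta}=\int_0^1\frac{1-(1-u_\beta)^t}{u_\beta}\,dt .$$
The integrand increases with $u_\beta$ by convexity. So the left side is at most $1/(2u_2)$. ∎

### B. Uniform Markov Access Control

Under a Markov policy, $\eta$ depends on the random schedule. Its mean reciprocal, the mean noise enhancement, can be computed when the groups are small.

**Theorem 15:** Let the $G$ groups have equal loads, and let all off-diagonal entries of $Q$ be equal. For $\rho=0$ and fixed $\beta>1$, as $G\to\infty$,
$$E\frac1\eta=\frac\beta{\beta-1}+\frac{\beta-1}\beta+O(G^{-1/2}).\tag{21}$$

*Proof:* Condition on the signatures and work in $s^\perp$. Repeating a projection has no effect. So $x=c^\infty-s$ has the stationary law of
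$$x\mapsto x-D_gx+(d_g-s),$$
with independent uniform labels $g$. Put $F=\sum_gD_g$. The mean of $x$ is $\bar x=F^{-1}\sum_g(d_g-s)$.

Write $\tilde x=x-\bar x$ and $\phi_g=d_g-s-D_g\bar x$, so that $\sum_g\phi_g=0$. The increment under label $g$ is $\Delta_g=\phi_g-D_g\tilde x$, which lies in the range of $Z_g$. As in the energy method for adaptive filters [19], stationarity of $\tilde x'\Lambda\tilde x$ for symmetric $\Lambda$ gives
$$2E\tilde x'\Lambda F\tilde x=\sum_gE\Delta_g'\Lambda\Delta_g .$$
Since $E\tilde x=0$, we also have $\sum_gE|\Delta_g|^2=E\tilde x'F\tilde x+\sum_g|\phi_g|^2$. Taking $\Lambda=I$ and then $\Lambda=F^{-1}$ yields
$$\sum_gE|\Delta_g|^2=2\sum_g|\phi_g|^2,\qquad 2E|\tilde x|^2=\sum_gE\Delta_g'F^{-1}\Delta_g .\tag{22}$$

Put $\kappa=G^{-1/2}$. For large fixed $G$, the following estimates hold with probability tending to one as $N\to\infty$, with constants depending only on $\beta$.

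By (F1), $Z_g'Z_g=I+O(\kappa)$, and the spectrum of $ZZ'$ is bounded away from $0$ and $\infty$. Hence
$$F^{-1}=(ZZ')^{-1}+O(\kappa),\qquad \bar x=-(ZZ')^{-1}Z\zeta+O(\kappa).$$
The chi-square ratio in the proof of Theorem 8 gives $|\bar x|^2=1/(\beta-1)+O(\kappa)$. Also $\phi_g=-Z_g(Z_g'Z_g)^{-1}(\zeta_g+Z_g'\bar x)$, so
$$\sum_g|\phi_g|^2=\big|\big(I-Z'(ZZ')^{-1}Z\big)\zeta\big|^2+O(\kappa)=\beta-1+O(\kappa).$$

The matrix $Z_g'(ZZ')^{-1}Z_g$ is a diagonal block of a uniformly random projection of rank $N-1$ in $\mathbb R^M$. It has the law of $(Y'Y)^{-1/2}Y_1'Y_1(Y'Y)^{-1/2}$. Here $Y$ is Gaussian, with $M$ rows and one column per user of the group, and $Y_1$ consists of its first $N-1$ rows. By (F1), this block is $\beta^{-1}I+O(\kappa)$.

It follows that $\Delta_g'F^{-1}\Delta_g=(\beta^{-1}+O(\kappa))|\Delta_g|^2$. By (22), $E|\tilde x|^2=(\beta-1)/\beta+O(\kappa)$. Thus $E|c^\infty|^2=1+|\bar x|^2+E|\tilde x|^2$ equals the right side of (21).

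Finally, on the signature events used in Step 3 of Theorem 9, $|c^\infty|\le K\Theta$. By (2) and dominated convergence, the conditional mean of $|c^\infty|^2$ tends in probability to $E(1/\eta)$. ∎

Neither policy is uniformly better. With many groups and $\beta=1.5$, the mean noise enhancement is $3.33$ for Markov access and $3.43$ for periodic access. At $\beta=3$ the values are $2.17$ and $2.13$. For the LMMSE receiver it tends to $1$ in both cases.

## VI. FURTHER REMARKS AND EXTENSIONS

*1) How Slow the Chain Must Be:* The results do not conflict with the fixed-noise analysis of [1], where $\mu\sigma^2/\varepsilon\to\infty$. Within the model of Section IV, Corollary 10 shows that the condition for LMMSE efficiency at high SNR is $\varepsilon=o(\mu\sigma^2)$.

*2) The Best Policy:* For $\rho=0$ and fixed $\beta>1$, the supremum of the attainable efficiencies lies between $u_\beta/2$ and $\min\{1-1/\beta,1/2\}$. The ratio of these bounds tends to one as $\beta\downarrow1$ and as $\beta\to\infty$. The exact value in between is not determined here.

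*3) Other Models:* The proofs take the high-SNR limit before the large-system limit, and they keep the number of controller states fixed. They do not cover decision errors in place of training bits, or a controller that observes the signatures. Such a controller need not obey Theorem 11.
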